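\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\W}{\mathcal W_2}
\newcommand{\PP}{\mathcal P_2}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Rot}{\mathrm{Rot}}

\title{Linear Diffusion Models Can Approximate Optimal Transport\\ with a Data-Independent Forward Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models are cheap to train because their forward process is linear, but the standard probability flow is not an optimal transport. Schr\"odinger bridges recover optimality by learning a nonlinear forward process for each dataset. We show that approximating the transport plan requires neither nonlinearity nor a learned forward process. Fix a Wasserstein-compact class of distributions on $\R^d$, such as all distributions on a cube, and pad the data with $O(d/\eps^2)$ zeros. There is a \emph{single linear} forward diffusion whose probability flow, run with exact scores, couples data and noise within Wasserstein distance $\eps$ of the optimal plan for \emph{every} distribution in the class. The same holds for the endpoint coupling of the Schr\"odinger bridge. More generally, a rule that assigns a coupling to each data distribution can be approximated in this way if and only if it is continuous, commutes with translations and with $x\mapsto-x$, and is Gaussian on Gaussian data. Without padding, one linear diffusion has transport cost within a factor $1+O(\sqrt{\log n/n})$ of optimal for all distributions on $[-1,1]^n$. These are existence results about endpoint couplings. The drift matrices are non-symmetric, and we do not bound their size or the number of sampling steps.
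\end{abstract}

\section{Introduction}

Score-based generative models (SGMs) corrupt data by a linear stochastic differential equation (SDE) and learn its score by regression \citep{song}. The Gaussian transition kernel makes training simulation-free, and the probability flow ODE turns the score into a map from noise to data. \citet{khrulkov} conjectured that this map is the optimal transport (OT) map when the forward process is Ornstein--Uhlenbeck (OU). \citet{lavenant} disproved the conjecture.

The Schr\"odinger bridge (SB) has an entropic OT guarantee, at the price of a nonlinear forward drift that must be learned and simulated \citep{dsb,fbsde}. The variational Schr\"odinger diffusion model (VSDM) of \citet{vsdm} lies between the two. It keeps the drift linear, fits the drift matrix to the data, and accepts a sub-optimal transport in return. This compromise looks unavoidable, since a path of matrices seems too poor to encode a nonlinear map. We ask whether it is:
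\begin{center}
\emph{Which transport plans can the probability flow of a linear diffusion produce?}
\end{center}

We answer this for the most restrictive case, in which the drift matrices are fixed before the data distribution is known. The forward process is the multivariate diffusion $\dd Z_t=-\frac12D_tZ_t\,\dd t+\dd W_t$ used by VSDM, with two differences: $D_t$ is stable but need not be positive definite, and the data may be padded with zeros. Scores are exact throughout, and the data distribution ranges over a Wasserstein-compact class. Our contributions are as follows.
\begin{itemize}
\item We construct a linear diffusion whose probability flow is $\eps$-close to the \emph{optimal plan for every distribution in the class}, using $O(d/\eps^2)$ padded coordinates. As $\eps\to0$, the decoder converges in probability to the Brenier map.
\item We \emph{characterize} the transport rules that can be approximated uniformly on compact classes. The only constraints are continuity, two symmetries, and Gaussianity on Gaussian data. The SB endpoint coupling satisfies them at every temperature.
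\item With \emph{no padding}, we obtain one linear diffusion whose cost is within a factor $1+O(\sqrt{\log n/n})$ of optimal for all data on $[-1,1]^n$.
\end{itemize}

The schedule does not have to encode the map, because the score already determines the data distribution. Under high friction, the padded coordinates become the momenta of a Hamiltonian flow whose force is the score. Commutators of such flows rotate the momenta by angles that depend on derivatives of the log-density. These derivatives identify the data distribution, which lets a fixed sequence of flows select the correct rearrangement of the latent space.

The proof uses compactness, so it gives no bound on the complexity of the schedule or on its sensitivity to score errors. We make no claim that the trajectories are straight.

\section{Related Works}

\paragraph{Probability Flow and Optimal Transport} The OU flow map is the heat flow map of \citet{kim}. It generally differs from the Brenier map \citep{lavenant}; see also \citet{tanana} and the recent discussion by \citet{biroli}. The stability theorem of \citet{chewi} bounds its cost by the optimal cost times a logarithmic factor. Flow matching with minibatch OT approaches the optimal plan as the batch grows \citep{pooladian,boite}, but it solves an OT problem on every batch. Our training pairs come from a fixed Gaussian kernel applied to one data point at a time.

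\paragraph{Multivariate Diffusions} \citet{cld} and \citet{mdm} added auxiliary variables to linear forward processes. \citet{vsdm} and \citet{vsmd} optimize the drift matrix for transport, without and with momentum. Their convergence results concern a local equilibrium of that optimization. To our knowledge, no earlier result shows that a fixed linear diffusion can approach OT for general data.

\paragraph{Ensemble Control} Steering a family of systems with one control, by Lie brackets and polynomial approximation, is the method of ensemble control \citep{li,agrachev}. Here the family is indexed by the data distribution. \citet{kazandjian} study controllability of Hamiltonian diffeomorphisms with a controlled potential. Our rearrangement step combines a theorem of \citet{bg} with a spherical analogue of the shear decomposition of \citet{andersen}. We also use a multivariate form of the fact that multiple zeros split under the heat flow \citep{csv,polymath}.

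\section{Preliminaries}

Let $\gamma_n$ be the standard Gaussian law on $\R^n$. The space $\PP(\R^n)$ of laws with finite second moment carries the Wasserstein distance $\W$. All laws on a fixed cube form a compact subset, as do all laws with fourth moment at most a fixed constant. Gaussian laws may be degenerate, and $\|\cdot\|_2$ is the $L^2$ norm of a random vector.

\subsection{Diffusion Models}

Let $n=d+k$ and write $z=(x,u)\in\R^d\times\R^k$. A \emph{schedule} is a piecewise constant map $D:[0,T]\to\R^{n\times n}$ with $T<\infty$ and finitely many pieces. Its forward process and probability flow are
\begin{subequations}
\begin{align}
\dd Z_t&=-\tfrac12D_tZ_t\,\dd t+\dd W_t, & Z_0&\sim\rho,\label{fwd}\\
\dot z_t&=-\tfrac12D_tz_t-\tfrac12\nabla\log\rho_t(z_t), & z_T&\sim\rho_T,\label{pf}
\end{align}
\end{subequations}
where $\rho\in\PP(\R^n)$ and $\rho_t$ is the density of $Z_t$. The limit $z_0=\lim_{t\downarrow0}z_t$ exists and has law $\rho$ (Appendix~\ref{app:basic}). The \emph{decoder} is the map $\Phi:z_T\mapsto z_0$, and the \emph{flow coupling} is
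\[
\Pi_D(\rho)=\Law(x_0,x_T).
\]
We write $\mu$ for the $x$-marginal of $\rho$. Zero padding is the case $\rho=\mu\otimes\delta_0$.

For the standard OU process on $\R^d$, let $p_t=p_t^\mu$ be the density of $e^{-t/2}X+\sqrt{1-e^{-t}}\,\xi$, where $X\sim\mu$ and $\xi\sim\gamma_d$ are independent. Put $U_t=-\log p_t$. The \emph{OU flow} is
\begin{equation}\label{ou}
\dot x_t=b_t(x_t),\qquad b_t(x)=-\tfrac12\big(x-\nabla U_t(x)\big),\qquad x_t\sim p_t,
\end{equation}
and $\kappa_\mu=\Law(x_0,x_\infty)$ is its coupling of $\mu$ and $\gamma_d$.

\subsection{Optimal Transport and Schr\"odinger Bridge}

A \emph{transport rule} assigns to every $\mu\in\PP(\R^d)$ a coupling $\pi_\mu$ of $\mu$ and $\gamma_d$. The main examples are the unique minimizers, over couplings $\pi$, of
\begin{equation}\label{eot}
\E_\pi|X-Y|^2+\tau\,\KL(\pi\,\|\,\mu\otimes\gamma_d).
\end{equation}
For $\tau=0$ this is the \emph{OT rule} $\pi_\mu=\Law(\nabla\varphi_\mu(Y),Y)$, where $Y\sim\gamma_d$ and $\nabla\varphi_\mu$ is the Brenier map \citep{villani}. For $\tau>0$ it is the \emph{SB rule}, the endpoint law of the Schr\"odinger bridge with a Brownian or isotropic OU reference.

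\section{Steering the Probability Flow}

This section states the tools. All proofs are in the supplementary material.

\subsection{Hamiltonian Dynamics via High Friction}

A \emph{control} is a piecewise constant pair $(B_t,R_t)$ with compact support in $(0,\infty)$, where $B_t\in\R^{d\times k}$ and $R_t\in\R^{k\times k}$ is skew-symmetric. Consider the schedule
\begin{equation}\label{sched}
D_t=\begin{pmatrix}I&-2\sqrt L\,B_t\\0&LI-2R_t\end{pmatrix}\quad(t\le T_0),\qquad D_t=I\quad(T_0<t\le T).
\end{equation}
Put $v=\sqrt L\,u$. As the friction $L$ grows, the probability flow approaches
\begin{equation}\label{ctrl}
\dot x=b_t(x)+B_tv,\qquad \dot v=-B_t^\top\nabla U_t(x)+R_tv.
\end{equation}
The added terms are those of Hamiltonian Monte Carlo \citep{neal}, together with a rotation of the momentum. They preserve volume and the energy $H_t=U_t(x)+|v|^2/2$. So \eqref{ctrl} can be run with marginals $p_t\otimes\gamma_k$, and we let $\Pi_{B,R}(\mu)=\Law(x_0,x_\infty)$ be the resulting coupling.

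\begin{proposition}[High-friction limit]\label{prop:friction}
For every control, compact $\K\subset\PP(\R^n)$ and $\eps>0$, there are $T_0$, $L\ge1$ and $T$ such that the schedule \eqref{sched} satisfies, for all $\rho\in\K$,
\[
\KL(\rho_T\|\gamma_n)\le\eps,\qquad \W\big(\Pi_D(\rho),\Pi_{B,R}(\mu)\big)\le\eps .
\]
\end{proposition}

\subsection{Rotations Controlled by the Data}

Fix a compact set $\M\subset\PP(\R^d)$ of centered laws that is invariant under $x\mapsto-x$. A \emph{gate} at time $t>0$ is the time-one map of the autonomous field $(Bv,\,-B^\top\nabla U_t(x)+Rv)$, viewed as a function of $(\mu,x,v)\in\M\times\R^n$. Let $\mathcal G_t$ be the set of locally uniform limits of finite compositions of gates at time $t$. A \emph{pulsed flow} follows \eqref{ou} with $v\sim\gamma_k$ frozen, except at finitely many times $t$, where it applies an element of $\mathcal G_t$.

Let $k=m+2$ with $m\ge3$, and put $N=d+m$. Split the state into a \emph{register} $q=(x,v_1,\dots,v_m)\in\R^N$ and a \emph{selector} $w=(v_{m+1},v_{m+2})$. Gate fields are the linear combinations of
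\[
E_{ia}=v_a\partial_{x_i}-(\partial_iU_t)\,\partial_{v_a},\qquad J_{ab}=v_a\partial_{v_b}-v_b\partial_{v_a}.
\]
Let $\mathcal A_t$ be the smallest real algebra of functions of $(\mu,x,w)$ that contains $1$ and all $\partial_{ij}U_t(x)$, and is closed under the derivations $E_{i,m+1}$ and $E_{i,m+2}$. Write $\Rot[F]$ for the map that rotates $(v_1,v_2)$ by the angle $F$ and fixes the other coordinates.

\begin{lemma}[Available moves]\label{lem:gates}
(a) If $F\in\mathcal A_t$, then $\Rot[F]\in\mathcal G_t$. (b) The coupling $\Law(x_0,x_\infty)$ of a pulsed flow is a $\W$-limit of couplings $\Pi_{B,R}(\mu)$, uniformly in $\mu\in\M$.
\end{lemma}

Call two triples $(\mu,x,w)$ \emph{equivalent at time $t$} if every function in $\mathcal A_t$ takes the same value on both. The density $p_t$ extends to an entire function on $\C^d$. A zero of this extension is \emph{simple} if the gradient does not vanish there.

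\begin{lemma}[Identification]\label{lem:ident}
Let $(\mu,x,w)$ and $(\mu',x',w')$ be equivalent at time $t$, with $w,w'\neq0$ and $\mu$ non-Gaussian. Then there is a real $\lambda\ne0$ such that $w'=\lambda w$ and
\begin{equation}\label{scaling}
\nabla U_t^{\mu'}(x'+\lambda h)=\lambda\nabla U_t^{\mu}(x+h)\qquad\text{for all }h\in\R^d.
\end{equation}
If also $\lambda>0$, and $p_t^\mu$ and $p_t^{\mu'}$ each have a simple zero, then the two triples are equal.
\end{lemma}

The ambiguity \eqref{scaling} arises because Hamiltonian dynamics cannot distinguish a density from a suitably rescaled power of it. We remove it by using many noise levels.

\begin{lemma}[Simple zeros]\label{lem:zeros}
The set of $(\mu,t)$ for which $p_t^\mu$ has a simple zero is open. If $\mu$ is non-Gaussian, then $p_t^\mu$ has a simple zero for all but finitely many $t$ in each compact subinterval of $(0,\infty)$.
\end{lemma}

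\subsection{Rearranging the Latent Space}

For large $t$ we have $\nabla U_t(x)\approx x$, so gates are close to rotations. A \emph{twist} is a map $O\circ\Rot[f(x_1)]\circ O^{-1}$ of $\R^N$, where $O\in SO(N)$, $f$ is smooth, and $x_1$ is the first coordinate. Twists preserve $\gamma_N$ and the norm. The next lemma bounds the cost of preserving the norm. We write $[q]_x$ for the $x$-part of $q$ and set
\[
\Delta=\sqrt{8\log(1+d/m)}.
\]

\begin{lemma}[Rearrangement]\label{lem:rearr}
Let $(X,Y)\sim\kappa_\mu$, let $V\sim\gamma_m$ be independent of it, and let $Q=O(Y,V)$ with $O\in SO(N)$. For every coupling $\pi$ of $\mu$ and $\gamma_d$ and every $\eps>0$, some finite composition $g$ of twists satisfies
$\W\big(\Law(X,[g(Q)]_x),\pi\big)<\Delta+\eps$.
\end{lemma}

\section{Universality of Linear Diffusions}

We call a transport rule \emph{admissible} if it satisfies the following three assumptions.

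\paragraph{Assumption A1}(Continuity). \emph{The map $\mu\mapsto\pi_\mu$ is continuous for $\W$.}

\paragraph{Assumption A2}(Symmetry). \emph{If $(X,Y)\sim\pi_\mu$, $s=\pm1$ and $h\in\R^d$, then $(sX+h,sY)\sim\pi_{\Law(sX+h)}$.}

\paragraph{Assumption A3}(Gaussian data). \emph{If $\mu$ is Gaussian, then $\pi_\mu$ is Gaussian.}

\medskip
The OT and SB rules are admissible (Appendix~\ref{app:cons}). Our main result is the following.

\begin{theorem}[One schedule for all data]\label{thm:main}
Let $d\ge1$, $k\ge5$, $n=d+k$ and $\eps>0$, and let $\K\subset\PP(\R^{n})$ be compact. Let $\pi$ be the OT rule or, if $k\ge d+2$, any admissible rule. There is a schedule $D$ such that, for every $\rho\in\K$ with $x$-marginal $\mu$,
\[
\KL(\rho_T\|\gamma_n)\le\eps,\qquad
\W\big(\Pi_D(\rho),\pi_\mu\big)\le\sqrt{8\log\Big(1+\frac d{k-2}\Big)}+\eps .
\]
The schedule depends only on $(d,k,\K,\pi,\eps)$, and all eigenvalues of $D_t$ have real part at least $1$.
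\end{theorem}

Call a rule \emph{attainable} if, for every compact $\K\subset\PP(\R^d)$ and $\eps>0$, there are $k$ and a schedule with $\W(\Pi_D(\mu\otimes\delta_0),\pi_\mu)\le\eps$ for all $\mu\in\K$.

\begin{theorem}[Characterization]\label{thm:char}
A transport rule is attainable if and only if it is admissible. In that case $k=5+\lceil32d/\eps^2\rceil$ padded coordinates suffice for accuracy $\eps\le1$, for every compact class.
\end{theorem}

For the OT rule, the decoder itself converges, including when it is started from the Gaussian prior.

\begin{corollary}[Brenier map]\label{cor:brenier}
For every compact $\K\subset\PP(\R^d)$ and $\eps>0$, there are $k$ and a schedule such that, for all $\mu\in\K$, the decoder for $\mu\otimes\delta_0$ satisfies
\[
\gamma_{d+k}\big\{(y,u):\ |\Phi(y,u)-(\nabla\varphi_\mu(y),0)|>\eps\big\}\le\eps .
\]
\end{corollary}

The map $(y,u)\mapsto(\nabla\varphi_\mu(y),0)$ is the Brenier map from $\gamma_{d+k}$ to the padded data. So the approximation holds in the whole space in which the diffusion runs.

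\section{Transport Gap}

Theorem~\ref{thm:main} does not require the last $k$ coordinates to be zero. Using five of the data coordinates as momenta gives a guarantee in the original dimension.

\begin{corollary}[No padding]\label{cor:nopad}
For every $n\ge6$ and $\eps>0$ there is a schedule on $\R^n$ such that every law $\rho$ on $[-1,1]^n$ satisfies $\KL(\rho_T\|\gamma_n)\le\eps$ and
\[
\|z_0-z_T\|_2\le\W(\rho,\gamma_n)+4\sqrt{\log n}+5\le\Big(1+\frac{12\sqrt{\log n}+15}{\sqrt n}\Big)\W(\rho,\gamma_n).
\]
\end{corollary}

\paragraph{Connections to Schr\"odinger Bridge} The SB rule cannot be approached with $k<d$. For nondegenerate Gaussian data the decoder is affine, so the covariance of $(x_0,x_T)$ has rank at most $d+k$, while that of the SB coupling has rank $2d$.

The variational gap of \citet{vsdm} compares the path laws of two forward SDEs. Our results leave that gap in place. They show that it does not limit the coupling produced by the probability flow.

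\begin{center}
\begin{tabular}{c|c|c|c|c}
Properties & SGM & SB & VSDM & This work (padded)\\\hline
Linear forward process & yes & no & yes & yes\\
Data-independent forward process & yes & no & no & yes\\
(Entropic) OT coupling & no & exact & sub-optimal & within $\eps$
\end{tabular}
\end{center}

\section{Conclusions and Future Works}

With exact scores and zero padding, a fixed linear diffusion can approximate optimal transport, or any other admissible rule, uniformly on a compact class of data. Three questions remain. First, we do not know whether a bounded amount of padding suffices for the OT rule as $\eps\to0$. Second, our construction does not cover positive definite $D_t$. Third, practical use would need short schedules that tolerate score errors, and it is open which classes of data admit them.

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

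Appendix~\ref{app:basic} collects basic facts about Gaussian smoothing and probability flows. Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendix~\ref{app:cons} derives the remaining results.

\paragraph{Notations:} For complex vectors, $c\cdot h=\sum_ic_ih_i$ is the bilinear product. Products of maps denote compositions. The Laplacian is written $\nabla\cdot\nabla$, and $\Delta$ is the constant in Lemma~\ref{lem:rearr}.

\section{Gaussian Smoothing and Probability Flows}\label{app:basic}

We use four standard facts.
\begin{itemize}
\item[(F1)] Let $p$ be the density of $MZ+\xi$, where $Z\sim\rho\in\PP$ and $\xi\sim\mathrm N(0,\Sigma)$ are independent and $\Sigma\succ0$. Then
\begin{equation}\label{tweedie}
\Sigma\nabla\log p(z)=-\E[\xi\mid z]=-z+M\,\E[Z\mid z].
\end{equation}
The entire extension of $p$, its derivatives, and $\E[Z\mid z]$ are jointly continuous in $(\rho,M,\Sigma,z)$. Uniformly on compact sets of parameters, $p$ vanishes at infinity and the score grows at most linearly. The growth bound holds because conditioning reweights $\rho$ by a decreasing function of $|\Sigma^{-1/2}(z-MZ)|$, which can only lower the mean of that quantity.
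\item[(F2)] Suppose vector fields converge in $L^1_t(C^0_{\rm loc})$ on a bounded time interval to a field that is locally Lipschitz in space and has a global flow. Then the flows converge locally uniformly, by Gr\"onwall's inequality.
\item[(F3)] Compact subsets of $\PP$ have uniformly integrable second moments. When all marginals lie in such a set, weak convergence implies $\W$ convergence, and convergence in probability implies $L^2$ convergence.
\item[(F4)] If $(A_j,A_j')\to(A,A')$ in law and $\Law(A_j)\to\Law(A)$ in total variation, then $(f(A_j),A_j')\to(f(A),A')$ in law for every Borel $f$. This follows from Lusin's theorem.
\end{itemize}

By (F1), Eq.~\eqref{pf} has a global flow on each interval $[\delta,T]$ with $\delta>0$. This flow transports the marginals $\rho_t$, since they solve its continuity equation. Eq.~\eqref{tweedie} gives $\|\dot z_t\|_2=O(t^{-1/2})$ as $t\downarrow0$, uniformly over bounded second moments. Hence $z_0$ exists almost surely and in $L^2$. By (F2) and (F3), $\rho\mapsto\Pi_D(\rho)$ is continuous.

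\paragraph{The OU flow.} Let $\mu$ range over a compact set, and let $\mathfrak m$ bound $\|X\|_2$ on that set. By \eqref{tweedie} and Jensen's inequality,
\begin{equation}\label{speed}
\|b_t(x_t)\|_2\le\ell(t):=\frac12\Big(\mathfrak m\,e^{-t/2}+\frac{\sqrt d\,e^{-t}}{\sqrt{1-e^{-t}}}\Big),\qquad\int_0^\infty\ell(t)\,\dd t<\infty.
\end{equation}
Thus $x_t$ converges at both ends, almost surely and in $L^2$. The $L^2$ convergence is uniform in $\mu$, so $\mu\mapsto\kappa_\mu$ is continuous.

Let $\hat x_t(x)$ and $\hat\Sigma_t(x)$ be the posterior mean and covariance of $X$ given the noisy value $x$. Then
\begin{equation}\label{hess}
\nabla U_t(x)=\frac{x-e^{-t/2}\hat x_t(x)}{1-e^{-t}},\qquad
\nabla^2U_t(x)=\frac{I}{1-e^{-t}}-\frac{e^{-t}\,\hat\Sigma_t(x)}{(1-e^{-t})^2}.
\end{equation}
For bounded $x$ and $t\ge1$, the posterior weight $\exp\big((e^{-t/2}x\cdot X-e^{-t}|X|^2/2)/(1-e^{-t})\big)$ is bounded. It tends to $1$ locally uniformly in $X$ as $t\to\infty$. By uniform integrability, uniformly in $\mu$ and in bounded $x$,
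\begin{equation}\label{late}
\hat\Sigma_t(x)\to\Sigma_\mu:=\Cov(\mu),\qquad\nabla U_t(x)\to x,\qquad\nabla b_t(x)=O(e^{-t}).
\end{equation}
Convergent trajectories are bounded on $[1,\infty)$. By the last estimate and Gr\"onwall's inequality, two of them with the same limit coincide. So \emph{under $\kappa_\mu$, $X$ is a Borel function of $Y$}. For $\mu=\mathrm N(0,\Sigma)$, the trajectories are $x_t=(e^{-t}\Sigma+(1-e^{-t})I)^{1/2}Y$. Then $X=\Sigma^{1/2}Y$, which is the optimal plan.

\section{Construction of the Schedule}\label{app:main}

\paragraph{Proof sketch}
\begin{itemize}
\item \textbf{Part I} reduces the problem to the design of a pulsed flow.
\item \textbf{Part II} shows that pulses can identify a non-Gaussian data law at most noise levels.
\item \textbf{Part III} finds a rearrangement that works for one given law.
\item \textbf{Part IV} covers the class by finitely many rearrangements and lets the flow select one.
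\end{itemize}

\subsection{Part I: From Linear Diffusions to Pulsed Flows}

\begin{proof}[Proof of Proposition~\ref{prop:friction}]
Choose $\delta>0$ and $T_0$ so that the control is supported in $(\delta,T_0)$ and $\int_0^\delta\ell+\int_{T_0}^\infty\ell\le\eps/4$. Write the forward process as $Z_t=(X_t,V_t/\sqrt L)$. Up to time $T_0$,
\[
\dd X_t=(-\tfrac12X_t+B_tV_t)\,\dd t+\dd W_t^x,\qquad
\dd V_t=(-\tfrac L2I+R_t)V_t\,\dd t+\sqrt L\,\dd W_t^u.
\]
Let $P_{t,r}$ be the orthogonal propagator of $R$. Then $V_t=N_tZ_0+\zeta_t$, where $\|N_t\|\le\sqrt Le^{-Lt/2}$ and $\zeta$ is a centered Gaussian process with
\[
\E[\zeta_r\zeta_t^\top]=(1-e^{-Lr})\,e^{-L(t-r)/2}P_{t,r}^\top\qquad(r\le t).
\]
For all $t\le T$,
\[
X_t=e^{-t/2}X_0+\xi_t+\eta_t,\qquad\xi_t=\int_0^te^{-(t-r)/2}\dd W_r^x,\qquad\eta_t=\int_0^te^{-(t-r)/2}B_rV_r\,\dd r.
\]
The covariance formula gives $\|\eta_t\|_2\le CL^{-1/2}e^{-t/2}$, with $C$ independent of $L$, $T$ and $\rho\in\K$. For $t\le T_0$ it also gives
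\[
\Gamma_t:=\Cov(X_t,V_t\mid Z_0)=\int_0^te^{-(L+1)(t-r)/2}(1-e^{-Lr})B_rP_{t,r}^\top\,\dd r.
\]
So $\frac L2\Gamma_t$ is bounded, and it tends to $B_t$ as $L\to\infty$ except at the switching times.

Let $\tilde\rho_t$ be the density of $(X_t,V_t)$. In the variables $(x,v)$, Eq.~\eqref{pf} reads
\[
\dot x=-\tfrac12(x+\nabla_x\log\tilde\rho_t)+B_tv,\qquad
\dot v=R_tv-\tfrac L2(v+\nabla_v\log\tilde\rho_t).
\]
The second block row of \eqref{tweedie} gives
\begin{equation}\label{key}
-\tfrac L2(v+\nabla_v\log\tilde\rho_t)=\tfrac L2\Gamma_t^\top\nabla_x\log\tilde\rho_t-\tfrac L2e^{-Lt}\nabla_v\log\tilde\rho_t-\tfrac L2N_t\,\E[Z_0\mid x,v].
\end{equation}
Let $L\to\infty$ while the data law converges in $\K$. Uniformly on $[\delta,T_0]$, the parameters of $\tilde\rho_t$ in (F1) tend to $M=\mathrm{diag}(e^{-t/2}I,0)$ and $\Sigma=\mathrm{diag}((1-e^{-t})I,I)$. Hence $\nabla_x\log\tilde\rho_t\to-\nabla U_t$ locally uniformly, and the last two terms of \eqref{key} vanish locally uniformly. By dominated convergence, the field tends to that of \eqref{ctrl} in $L^1_t(C^0_{\rm loc})$. The law at time $\delta$ tends to $p_\delta\otimes\gamma_k$.

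By (F2) and (F3), $\Law(x_\delta,x_{T_0})$ converges in $\W$ to its counterpart for \eqref{ctrl}. That counterpart is continuous in $\mu$, and $\K$ is compact, so the convergence is uniform on $\K$.

Outside $[\delta,T_0]$ we have $\dot x=-\frac12(x+\nabla_x\log\rho_t)$. Since $\xi_t$ is independent of $(Z_0,W^u)$, we have $\nabla_x\log\rho_t(Z_t)=-\E[\xi_t\mid Z_t]/(1-e^{-t})$. Therefore $\|\dot x_t\|_2\le\ell(t)+\frac12\|\eta_t\|_2$. The flow \eqref{ctrl} obeys \eqref{speed} on the same time set. So for large $L$ the two couplings are within $\eps$, for every $T$.

Fix such an $L$. After $T_0$ the forward process is standard OU, started with uniformly bounded second moment. By convexity of relative entropy, $\KL(\rho_T\|\gamma_n)\le\eps$ on $\K$ for large $T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gates}]
(a) By (F1), each set $\{(\mu,x,v):H_t\le c\}$ is compact. Gates preserve these sets, so $\mathcal G_t$ is closed under composition and locally uniform limits. Every field in the Lie algebra generated by the gate fields annihilates $H_t$, and its spatial derivatives are bounded on $\M\times\mathbb B$ for each ball $\mathbb B$. For two such fields $A$ and $A'$, Taylor expansion gives
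\[
e^{hA'}e^{hA}=e^{h(A+A')}+O(h^2),\qquad e^{-hA'}e^{-hA}e^{hA'}e^{hA}=e^{h^2[A,A']}+O(h^3),
\]
uniformly on each of the invariant compact sets. Iterating these approximations shows, by induction on the number of sums and brackets, that all flows of the Lie algebra belong to $\mathcal G_t$.

Let $a,b,c\le m$ be distinct, let $s\in\{m+1,m+2\}$, and let $F,F'$ depend only on $(\mu,x,w)$. Direct computation gives
\[
[E_{ia},E_{jb}]=-(\partial_{ij}U_t)J_{ab},\qquad
[FJ_{ac},F'J_{cb}]=FF'J_{ab},\qquad
[E_{is},FJ_{ab}]=(E_{is}F)J_{ab}.
\]
Consider the functions $F(\mu,x,w)$ such that $FJ_{ab}$ is in the Lie algebra for all distinct $a,b\le m$. Since $m\ge3$, these identities show that they include $\mathcal A_t$. The time-one flow of $FJ_{12}$ is $\Rot[F]$.

(b) Apply the control $(B/h,R/h)$ on $[t,t+h]$. After rescaling time, (F2) shows that the flow of \eqref{ctrl} over this interval tends to the corresponding gate as $h\to0$, locally uniformly on $\M\times\R^n$. Consecutive intervals give compositions of gates, and a diagonal argument gives every element of $\mathcal G_t$.

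So the state of a pulsed flow at any late time $T_0$ is a limit in probability of states of \eqref{ctrl}, uniformly in $\mu$. In particular its law is $p_{T_0}\otimes\gamma_k$. By (F3) the convergence holds in $L^2$. By \eqref{speed}, each flow moves at most $\int_{T_0}^\infty\ell$ in $L^2$ afterwards, and $T_0$ is arbitrary.
\end{proof}

\subsection{Part II: Identifying the Data Distribution}

\begin{proof}[Proof of Lemma~\ref{lem:ident}]
Drop the index $t$. Put $\omega=w_1+\mathrm iw_2$ and $E_j=E_{j,m+1}+\mathrm iE_{j,m+2}$. Then $E_j\omega=0$ and $\bar E_j\omega=-2\partial_jU$. Applying the $E_j$ repeatedly to the Hessian shows that the complexification of $\mathcal A_t$ contains
\[
F_\alpha=\omega^{|\alpha|-2}\,\partial^\alpha U(x)\qquad\text{for every multi-index with }|\alpha|\ge2.
\]
It also contains
\begin{equation}\label{conj}
\bar E_jF_\alpha=\frac{\bar\omega}{\omega}F_{\alpha+e_j}-2(|\alpha|-2)\frac{\partial_jU}{\omega}F_\alpha.
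\end{equation}
All these functions agree on the two triples.

Since $\mu$ is non-Gaussian, the analytic function $U^\mu$ is not quadratic. Choose $\beta$ of least order $|\beta|\ge3$ with $F_\beta\ne0$ at the triples, and write $\beta=\alpha+e_j$. The last term of \eqref{conj} vanishes, either because $|\alpha|=2$ or by minimality. Hence $\bar\omega/\omega=\bar\omega'/\omega'$, so $\lambda=\omega'/\omega$ is real.

Next take $\alpha=\beta$ in \eqref{conj}, with $j$ arbitrary. This shows that $\partial_jU/\omega$ agrees on the triples. Together with the agreement of the $F_\alpha$, we obtain
\[
\lambda^{|\alpha|}\partial^\alpha U^{\mu'}(x')=\lambda^2\partial^\alpha U^\mu(x)\qquad\text{for all }|\alpha|\ge1.
\]
Analyticity gives \eqref{scaling}.

For the last claim, put $f(h)=p^\mu(x+h)$ and $g(h)=p^{\mu'}(x'+\lambda h)$. Eq.~\eqref{scaling} says that $f\nabla g=\lambda^2g\nabla f$ on $\R^d$, and hence on $\C^d$. Take a generic complex line through a simple zero of $f$. On this line the zero is still simple and $g\not\equiv0$. The logarithmic derivative of $g$ along the line has residue $\lambda^2$ at that zero, so $\lambda^2$ is an integer. Exchanging $f$ and $g$ shows that $\lambda^{-2}$ is an integer. Thus $\lambda=1$, and $f=g$ because both are probability densities. Both laws are centered, so $x=x'$. Gaussian smoothing is injective, so $\mu=\mu'$.
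\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
Openness follows from (F1) and Hurwitz's theorem, applied on a complex line along which the zero is simple.

Let $f(s,\cdot)$ be the density of $\mu*\mathrm N(0,sI)$, so that $p_t(x)=e^{dt/2}f(e^t-1,e^{t/2}x)$. The function $f$ is holomorphic on $\{\mathrm{Re}\,s>0\}\times\C^d$ and solves $\partial_sf=\frac12\nabla\cdot\nabla f$. Fix $s_0>0$. It suffices to show that $f(s,\cdot)$ has a simple zero for all real $s\ne s_0$ near $s_0$.

We have $|f(s_0,\zeta)|\le Ce^{|\zeta|^2/(2s_0)}$. If $f(s_0,\cdot)$ had no zero, its logarithm would be a quadratic polynomial by the Borel--Carath\'eodory inequality, and $\mu$ would be Gaussian. So there is a zero $\zeta_0$ that minimizes
\[
\Lambda(\zeta)=2|\mathrm{Im}\,\zeta|+\sqrt{1+|\mathrm{Re}\,\zeta|^2}
\]
among all zeros. It is not real, because $f>0$ on $\R^d$. The differential of $\Lambda$ at $\zeta_0$ is $h\mapsto\mathrm{Re}(c\cdot h)$, where $|\mathrm{Re}\,c|<1$ and $|\mathrm{Im}\,c|=2$. In particular $c\cdot c\ne0$.

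Let $P$ be the lowest nonzero homogeneous term in the Taylor series of $f(s_0,\cdot)$ at $\zeta_0$, and let $\nu\ge1$ be its degree. Then $\delta^{-\nu}f(s_0,\zeta_0+\delta h)\to P(h)$ as $\delta\downarrow0$. By minimality, for small $\delta$ the left side has no zero on a given compact subset of $\{\mathrm{Re}(c\cdot h)<0\}$. By Hurwitz's theorem, $P$ has no zero in that half-space. By homogeneity it has none on the hyperplane $c\cdot h=1$, so it is constant there. Hence $P=a(c\cdot h)^\nu$ with $a\ne0$.

The heat equation shows that $\partial_s^j\partial^\alpha f(s_0,\zeta_0)=0$ whenever $2j+|\alpha|<\nu$. Taylor expansion in $(s,\zeta)$ then gives, locally uniformly in $h$,
\[
\delta^{-\nu}f(s_0\pm\delta^2,\zeta_0+\delta h)\to e^{\pm\frac12\nabla\cdot\nabla}P(h)=a\,\sigma^\nu\mathrm{He}_\nu(c\cdot h/\sigma),\qquad\sigma^2=\mp\,c\cdot c\ne0.
\]
The Hermite polynomial $\mathrm{He}_\nu$ has simple zeros. By Hurwitz's theorem on a line, $f(s_0\pm\delta^2,\cdot)$ has a simple zero for all small $\delta>0$.
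\end{proof}

\subsection{Part III: Rearrangement for a Fixed Distribution}

We use the following result of \citet{bg}. For $r\ge2$, every probability measure on $[0,1]^r\times[0,1]^r$ with uniform marginals is a weak limit of measures $(\mathrm{id},g)_\#\mathrm{Leb}$, where $g$ is the time-one map of a smooth, time-dependent, divergence-free field with compact support in the open cube.

The same statement holds on the sphere $\mathbb S^{N-1}$. Indeed, spherical coordinates composed with one-dimensional quantile maps give a measure-preserving diffeomorphism from the open cube onto a subset of full measure.

\begin{proof}[Proof of Lemma~\ref{lem:rearr}]
\emph{Step 1: flows generated by twists.} In this proof $J_{ab}=q_a\partial_{q_b}-q_b\partial_{q_a}$. For smooth $F$ and distinct $a,b,c$, consider the field
\begin{equation}\label{nambu}
(\partial_aF)J_{bc}+(\partial_bF)J_{ca}+(\partial_cF)J_{ab}.
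\end{equation}
It is tangent to every centered sphere and depends only on the restriction of $F$ to that sphere. For $F=(e\cdot q)^l$, it equals $l(e\cdot q)^{l-1}(e_aJ_{bc}+e_bJ_{ca}+e_cJ_{ab})$. The last factor generates rotations in a plane orthogonal to $e$, so the flow consists of twists.

Powers of linear forms span the polynomials, which are dense in $C^1_{\rm loc}$. By the Trotter product formula and (F2), the flow of any finite sum of fields \eqref{nambu} is a locally uniform limit of compositions of twists.

Let $A$ be a smooth divergence-free field on $\mathbb S^{N-1}$. Since $H^{N-2}(\mathbb S^{N-1})=0$, we have $\iota_A\mathrm{vol}=\dd\alpha$, where $\alpha$ is the restriction of a form $\sum_{|I|=N-3}F_I\,\dd q_I$. Define $A_I$ by
\[
\iota_{A_I}(\dd q_1\wedge\dots\wedge\dd q_N)=-\dd(|q|^2/2)\wedge\dd F_I\wedge\dd q_I.
\]
Up to sign, $A_I$ is the field \eqref{nambu} with $F=F_I$ and $\{a,b,c\}$ the complement of $I$. On the sphere, $A=\sum_IA_I$. Extend each $F_I$ from the sphere to be homogeneous of degree one, and multiply it by $\chi(|q|)$, where $\chi\in C_c^\infty(0,\infty)$. This shows that $\chi(|q|)\,|q|\,A(q/|q|)$ is a sum of fields \eqref{nambu}. Time-dependent $A$ are handled by piecewise constant approximation.

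\emph{Step 2: norm-preserving couplings.} Let $Q'\sim\gamma_N$ be any random vector with $|Q'|=|Q|$. Cover most of the law of $|Q|$ by finitely many short disjoint intervals. Given that $|Q|$ lies in one of them, both $Q/|Q|$ and $Q'/|Q'|$ are uniform. Approximate their joint law by a flow on the sphere, using the result of Brenier and Gangbo. Then apply Step 1 with $\chi$ supported in that interval and equal to $1$ on most of it. Composing over the intervals and refining the approximations gives compositions of twists $g_j$ with $(Q,g_j(Q))\to(Q,Q')$ in law.

Since $X$ is a Borel function of $Q$, (F4) and (F3) give
\[
\Law(X,[g_j(Q)]_x)\to\Law(X,[Q']_x)\quad\text{in }\W.
\]

\emph{Step 3: choice of $Q'$.} Put $r=|Q|=|(Y,V)|$. Draw $\tilde Y$ from $\pi(\cdot\mid X)$, conditionally independently of $(Y,V)$. By data processing, the mutual informations satisfy
\[
\mathrm I(\tilde Y;r)\le\mathrm I(Y;r)=\mathrm h(\chi_N^2)-\mathrm h(\chi_m^2)\le\log(N/m),
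\]
where $\mathrm h$ is differential entropy. For the last inequality, the entropy of a Gamma law with shape $a\ge1$ has derivative $1-(a-1)\psi'(a)$ in $a$. This is at most $1/a$, because $\psi'(a)=\sum_{j\ge0}(a+j)^{-2}\ge1/a$.

Both $Y$ and $\tilde Y$ have law $\gamma_d$. The inequality $\W^2(\nu,\gamma_d)\le2\KL(\nu\|\gamma_d)$ of \citet{talagrand} and the triangle inequality yield
\[
\E\,\W^2\big(\Law(\tilde Y\mid r),\Law(Y\mid r)\big)\le4\,\mathrm I(\tilde Y;r)+4\,\mathrm I(Y;r)\le\Delta^2.
\]
Given $r$, couple $\tilde Y$ optimally with a vector $Y'$ of law $\Law(Y\mid r)$. Complete $Y'$ to a vector $Q'$ that is uniform on the sphere of radius $r$. Then $Q'\sim\gamma_N$, $|Q'|=|Q|$ and $\|[Q']_x-\tilde Y\|_2\le\Delta$. Since $(X,\tilde Y)\sim\pi$, Step 2 finishes the proof.
\end{proof}

\subsection{Part IV: One Schedule for the Whole Class}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
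Let $\M$ consist of the centered $x$-marginals of $\K$ and their reflections. Translating the data by $h$ translates the solution $x_t$ of \eqref{ctrl} by $e^{-t/2}h$. Reflecting the data reflects $(x_t,v_t)$. So $\Pi_{B,R}$ satisfies A2. By Proposition~\ref{prop:friction} and Lemma~\ref{lem:gates}(b), and since $\eps$ is arbitrary, it suffices to find a pulsed flow with
\begin{equation}\label{goal}
\W\big(\Law(x_0,x_\infty),\pi_\mu\big)\le\Delta+4\eps\qquad\text{for all }\mu\in\M.
\end{equation}
The claim about eigenvalues follows from the triangular form \eqref{sched}. Below, $(X,Y)\sim\kappa_\mu$ are the endpoints of the unpulsed OU flow, and $V$ is the initial value of $(v_1,\dots,v_m)$.

\medskip\noindent\emph{Step 1: a rotation for Gaussian data.} We construct
\begin{equation}\label{givens}
O(\Sigma)=\prod_lO_l\,\Rot[\vartheta_l(\Sigma)]\,O_l^{-1},
\end{equation}
with $O_l\in SO(N)$ and polynomials $\vartheta_l$, such that $\Law(X,[O(\Sigma_\mu)(Y,V)]_x)$ is at distance less than $\eps$ from $\pi_\mu$ for all Gaussian $\mu\in\M$. For the OT rule, the empty product works.

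For a general rule we have $m\ge d$. Let $\mathcal S$ be a compact convex set of covariance matrices containing every $\Sigma_\mu$, $\mu\in\M$. For $\Sigma\in\mathcal S$, let $\Gamma(\Sigma)=\int yx^\top\,\pi_{\mathrm N(0,\Sigma)}(\dd x,\dd y)$. This cross-covariance is continuous by A1, and it has the form $K\Sigma^{1/2}$ with $\|K\|\le1$. So for $\eta>0$, the matrix $C=\Gamma(\Sigma)(\Sigma+\eta I)^{-1/2}$ is a contraction, continuous in $\Sigma$, with $\|C\Sigma^{1/2}-\Gamma(\Sigma)\|\le\sqrt\eta$. Its Halmos dilation
\[
\begin{pmatrix}C&-(I-CC^\top)^{1/2}\\(I-C^\top C)^{1/2}&C^\top\end{pmatrix}\oplus I_{m-d}
\]
is orthogonal. It has determinant $1$, because the contractions form a connected set containing $I$. For Gaussian data $X=\Sigma^{1/2}Y$, so this rotation produces a Gaussian coupling with cross-covariance $C\Sigma^{1/2}$. By A3, that coupling tends to $\pi_{\mathrm N(0,\Sigma)}$ uniformly on $\mathcal S$ as $\eta\to0$.

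Fix a small $\eta$. Since $\mathcal S$ is contractible and $SO(N)$ is connected, the dilation is a finite product of continuous maps $\mathcal S\to SO(N)$ with values near $I$. Near $I$, every rotation is a product of coordinate-plane rotations with continuously varying angles. Approximating these angles by polynomials gives \eqref{givens}.

\medskip\noindent\emph{Step 2: finitely many rearrangements.} For every $\mu\in\M$, put $Q=O(\Sigma_\mu)(Y,V)$. For a composition of twists $g$, the error
\[
e(\mu,g)=\W\big(\Law(X,[g(Q)]_x),\pi_\mu\big)
\]
is continuous in $\mu$. By Lemma~\ref{lem:rearr}, each $\mu$ has some $g$ with $e(\mu,g)<\Delta+\eps$. By Step 1, $g_0=\mathrm{id}$ works on the closed set of Gaussian members of $\M$.

By compactness, there are finitely many $g_0,g_1,\dots$ and a continuous partition of unity $\psi_0,\psi_1,\dots$ on $\M$ with two properties. First, $e(\mu,g_j)<\Delta+\eps$ wherever $\psi_j(\mu)>0$. Second, the compact set $\M_+=\bigcup_{j\ge1}\mathrm{supp}\,\psi_j$ contains no Gaussian.

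Put $\Psi_j=\psi_0+\dots+\psi_j$ and $\Psi_{-1}=0$. For $\theta\in(0,1]$, let $j(\mu,\theta)$ be the index with $\Psi_{j-1}(\mu)<\theta\le\Psi_j(\mu)$. Write $g_j=\prod_lO_{jl}\Rot[f_{jl}(x_1)]O_{jl}^{-1}$.

\medskip\noindent\emph{Step 3: a reference process.} The skew matrices $\left(\begin{smallmatrix}0&B\\-B^\top&R\end{smallmatrix}\right)$ acting on the register generate $\mathfrak{so}(N)$. So each fixed $O\in SO(N)$ is a finite product of their exponentials. Let $\hat O^t$ be the corresponding product of gates at time $t$. It does not involve $w$, and its inverse is also a product of gates. By \eqref{late} and (F2), $(\hat O^t)^{\pm1}\to O^{\pm1}$ locally uniformly on $\M\times\R^N$ as $t\to\infty$. Define
\[
G_0=\prod_l\hat O_l^S\,\Rot[\vartheta_l(\hat\Sigma_S(x))]\,(\hat O_l^S)^{-1},\qquad
\hat g_j^t=\prod_l\hat O_{jl}^t\,\Rot[f_{jl}(x_1)]\,(\hat O_{jl}^t)^{-1}.
\]
By \eqref{hess} and Lemma~\ref{lem:gates}(a), $G_0\in\mathcal G_S$. The maps $\hat g_j^t$ preserve $p_t\otimes\gamma_m$, but they need not belong to $\mathcal G_t$.

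The \emph{reference process} with parameter $\theta$ follows the OU flow, applies $G_0$ at time $S$, and applies $\hat g_{j(\mu,\theta)}^{S+\theta}$ at time $S+\theta$. Let $x^\theta$ be its position at time $S+1$.

As $S\to\infty$, the map $G_0$ tends to $O(\Sigma_\mu)$ and $\hat g_j^{S+\theta}$ tends to $g_j$, locally uniformly. By \eqref{speed}, the position just before time $S$ tends to $Y$, and the later OU displacement vanishes. By (F3), $\|x^\theta-[g_{j(\mu,\theta)}(Q)]_x\|_2\to0$ uniformly in $(\mu,\theta)$. Fix $S$ so that $\int_S^\infty\ell\le\eps$ and
\begin{equation}\label{ref}
\W\big(\Law(X,x^\theta),\pi_\mu\big)\le\Delta+2\eps\qquad\text{for all }\mu\in\M,\ \theta\in(0,1].
\end{equation}
It remains to imitate the reference process by a pulsed flow, with $\theta$ determined by the selector.

\medskip\noindent\emph{Step 4: choice of noise levels.} Let $\delta>0$ be small. Choose $r>1$ so that each of the following events has probability at least $1-\delta$ for every $\mu$: that $1/r\le|w|\le r$, and that $|q|\le r$ just after $G_0$.

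Consider all reference trajectories with $|q|\le r$ just after $G_0$, including the intermediate states in $\hat g_j^t$. Add the images of their states under each $(\hat O_{jl}^t)^{-1}$, $t\in[S,S+1]$. By compactness, all these points have norm at most $r'-1$ for some $r'$.

Let $\M_{++}$ be the set of $\mu'\in\M$ that satisfy \eqref{scaling} for some $\mu\in\M_+$, $t\in[S,S+1]$, $|x|,|x'|\le r'$ and $\lambda\in[r^{-2},r^2]$. This set is compact and contains $\M_+$. It contains no Gaussian, since \eqref{scaling} would then make $\nabla U_t^\mu$ affine. Let $\mathcal N$ be a closed neighborhood in $\M$ of the Gaussian members that is disjoint from $\M_{++}$. Let $\M^\circ$ be the closure of $\M\setminus\mathcal N$, which contains no Gaussian. Define
\[
\mathcal U=\big\{(\mu,\theta)\in\M^\circ\times(0,1):\ p^\mu_{S+\theta}\text{ has a simple zero, and }\theta\ne\Psi_j(\mu)\text{ for all }j\big\}.
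\]
By Lemma~\ref{lem:zeros}, $\mathcal U$ is relatively open and omits only finitely many $\theta$ for each $\mu$. The index $j(\mu,\theta)$ is locally constant on $\mathcal U$.

Each $\mu\in\M^\circ$ has a closed neighborhood whose product with some finite union of closed intervals, of total length above $1-\delta$, lies in $\mathcal U$. Finitely many of these neighborhoods cover $\M^\circ$. Let $\mathcal C\subset\mathcal U$ be the union of the corresponding products. For a large integer $M$, every $\mu\in\M^\circ$ belongs to at least $(1-2\delta)M$ of the compact sets
\[
\M_i=\{\mu:(\mu,i/M)\in\mathcal C\},\qquad i=1,\dots,M.
\]
Put $t_i=S+i/M$, and define disjoint compact sectors of the upper half-plane by
\[
\Theta_i=\big\{w:\ 1/r\le|w|\le r,\ \ i-1+\delta\le M\arg(w)/\pi\le i-\delta\big\}.
\]

\medskip\noindent\emph{Step 5: selection.} Let
\[
\mathcal D_i=\big((\mathcal N\cup\M_i)\times\Theta_i\big)\cup\Big(\M\times\bigcup_{i'\ne i}\Theta_{i'}\Big).
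\]
For $j\ge1$, let $\chi_{ij}(\mu,w)$ be the indicator that $\mu\in\M_i$, $j(\mu,i/M)=j$ and $w\in\Theta_i$. If $\chi_{ij}=1$, then $\mu\in\M_+$. Since $\M_+\cap\mathcal N=\emptyset$ and $j(\cdot,i/M)$ is locally constant on $\M_i$, the function $\chi_{ij}$ is continuous on $\mathcal D_i$.

We claim that $\chi_{ij}(\mu,w)f_{jl}(x_1)$ takes equal values on triples that are equivalent at time $t_i$, within the compact set $\{(\mu,w)\in\mathcal D_i,\ |x|\le r'\}$. This is clear if $\chi_{ij}$ vanishes on both triples. Otherwise, say $\chi_{ij}(\mu,w)=1$, and let $(\mu',x',w')$ be the other triple. By Lemma~\ref{lem:ident}, $w'=\lambda w$ and \eqref{scaling} holds. Both selectors lie in the upper half of the annulus, so $\lambda\in[r^{-2},r^2]$ and $w'\in\Theta_i$. Thus $\mu'\in\M_{++}$, so $\mu'\notin\mathcal N$, and therefore $\mu'\in\M_i$. Both densities now have simple zeros, and Lemma~\ref{lem:ident} shows that the triples coincide. This proves the claim.

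By the Stone--Weierstrass theorem, $\chi_{ij}f_{jl}$ can be approximated uniformly on this compact set by functions $F_{ijl}\in\mathcal A_{t_i}$. Our pulsed flow applies $G_0$ at time $S$, and at each time $t_i$ it applies
\[
G_i=\prod_{j\ge1}\prod_l\hat O_{jl}^{t_i}\,\Rot[F_{ijl}]\,(\hat O_{jl}^{t_i})^{-1}\in\mathcal G_{t_i}.
\]
Each pulse leaves $w$ unchanged. The gate sequences that approximate these pulses are the same for all $\mu\in\M$.

\medskip\noindent\emph{Step 6: the error.} Fix $\mu$ and condition on $w_2>0$. Put $\theta(w)=\lceil M\arg(w)/\pi\rceil/M$. With probability at least $1-6\delta$, we have $|q|\le r$ just after $G_0$, and $w\in\Theta_i$ for an index $i$ with $\mu\in\mathcal N\cup\M_i$. On this event, $(\mu,w)\in\mathcal D_{i'}$ for every $i'$.

Suppose first that each $F_{i'jl}$ is replaced by $\chi_{i'j}f_{jl}$. Every factor with $\chi_{i'j}=0$ is then exactly the identity. On the event above, the remaining factors give the reference process with $\theta=\theta(w)$. This includes the case $\mu\in\mathcal N$, where $j(\mu,\theta)=0$ and no factor remains. All the angles are evaluated at points with $|x|\le r'-1$.

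There are finitely many factors, and each is uniformly continuous on compact sets. So if the approximations $F_{ijl}$ are accurate enough, then $|x_{S+1}-x^{\theta(w)}|\le\delta$ on this event, for all $\mu$. Given $w_2>0$, the laws of $x_{S+1}$ and $x^{\theta(w)}$ are bounded by $2p_{S+1}$. By uniform integrability, $\delta$ can be chosen at the start of Step 4, depending only on $\M$, $S$ and $\eps$, so that the conditional $L^2$ distance between them is at most $\eps$.

The selector is independent of $(X,Y,V)$, and $\W^2$ is convex. So \eqref{ref} also holds with $\theta=\theta(w)$. After time $S+1$, the conditional law of $x_t$ is $p_t$, since for each fixed $w$ every factor of the pulses preserves $p_t\otimes\gamma_m$. The remaining displacement is therefore at most $\int_S^\infty\ell\le\eps$. This proves \eqref{goal} conditionally on $w_2>0$.

Finally, gates and their limits commute with the simultaneous reflection of $(\mu,x,v)$. Hence the coupling for $\mu$ given $w_2<0$ is the reflection of the coupling for the reflected law given $w_2>0$. By A2 it obeys the same bound. Convexity of $\W^2$ gives \eqref{goal}.
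\end{proof}

\section{Characterization and Transport Gap}\label{app:cons}

\paragraph{Admissibility of the OT and SB rules.} If $\mu_j\to\mu$ in $\W$, then the minimizers of \eqref{eot} converge weakly to the minimizer for $\mu$. For $\tau=0$ this is stability of optimal plans \citep[Theorem~5.20]{villani} together with uniqueness. For $\tau>0$ see \citet{eckstein}. With (F3), this gives A1.

Translations change \eqref{eot} by a constant, and the joint reflection leaves it unchanged. So uniqueness gives A2.

For Gaussian $\mu$, replace any coupling by the Gaussian law with the same mean and covariance. This preserves the marginals and the quadratic cost. It does not increase the relative entropy, by the maximum entropy property of Gaussians on $\mathrm{supp}\,\mu\times\R^d$. So uniqueness gives A3.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Let $\pi$ be admissible and $\eps\le1$. The stated $k$ satisfies $k\ge d+2$ and $\Delta^2\le8d/(k-2)\le\eps^2/4$. Apply Theorem~\ref{thm:main} to the padded class with accuracy $\eps/2$.

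Conversely, fix any schedule. The map $\mu\mapsto\Pi_D(\mu\otimes\delta_0)$ is continuous and commutes with reflection. It sends Gaussian laws to Gaussian laws, since \eqref{pf} is then affine. These properties pass to limits that are uniform on compact sets. So an attainable rule satisfies A1, A3 and the reflection part of A2.

Translating $\mu$ by $h$ translates the flow coupling by $(h,M_Dh)$, for a matrix $M_D$ determined by the schedule. Take schedules that approximate the rule at both $\mu$ and its translate. Both second marginals converge to $\gamma_d$, so $M_Dh\to0$. This gives the translation part of A2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:brenier}]
By Theorem~\ref{thm:main}, there is a sequence of paddings and schedules for which both errors tend to zero uniformly on $\K$. Suppose that the $j$-th schedule fails the conclusion at some $\mu_j\in\K$, for every $j$. Pass to a subsequence with $\mu_j\to\mu$.

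By A1, $(x_0,x_T)$ converges in law to $(\nabla\varphi_\mu(Y),Y)$. By Pinsker's inequality, the total variation distance between $\rho_T$ and $\gamma_{d+k}$ tends to zero. By (F4), $x_0-\nabla\varphi_\mu(x_T)\to0$ in probability. The same argument applied to $\pi_{\mu_j}$ shows that $\nabla\varphi_{\mu_j}\to\nabla\varphi_\mu$ in $\gamma_d$-probability. Since $u_0=0$ almost surely, the probability in the statement tends to zero under $\rho_T$, and hence under $\gamma_{d+k}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nopad}]
We may assume $\eps\le0.01$. Apply Theorem~\ref{thm:main} with $k=5$, $d=n-5$, the OT rule, and $\K$ the set of all laws on $[-1,1]^n$. Then $\Delta\le\sqrt{8\log n}$. The map $(x,y)\mapsto x-y$ is $\sqrt2$-Lipschitz, so
\[
\|x_0-x_T\|_2\le\W(\mu,\gamma_d)+\sqrt2(\Delta+\eps)\le\W(\rho,\gamma_n)+4\sqrt{\log n}+\sqrt2\,\eps.
\]
Also $\|u_0\|_2\le\sqrt5$, and Talagrand's inequality gives $\|u_T\|_2\le\sqrt5+\sqrt{2\eps}$. Adding these bounds proves the first inequality.

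For the second, every law on the cube satisfies $\W^2(\rho,\gamma_n)\ge n\,\E(|\xi|-1)_+^2\ge n/9$, where $\xi\sim\gamma_1$.
\end{proof}

\end{document}
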